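# Entropy of Rankings and the Statistical Dimension of Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much pure noise can be fitted by a monotone function of a linear index, for $n$ design points in a fixed dimension $k\ge2$. Linear indices rank the points in up to about $n^{2k-2}$ ways. We show that at most $n^{\lceil k/2\rceil+o(1)}$ rankings are essentially different, and that this exponent is attained. For Gaussian noise and $k\not\equiv1\pmod 4$, the expected fitted sum of squares under the worst design is asymptotic to $\tau\log n$, where $\tau\geq 1$ solves $\tau-3\tau^{1/3}+2=2\lceil k/2\rceil$. Close bounds are given for the other $k$. For sub-Gaussian noise, exact constants are found for normal designs, uniform designs on boxes, and regular designs on smooth, positively curved convex bodies.

**JEL Classification:** C12, C14

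**Keywords:** Entropy Numbers; Monotone Single Index Model; Statistical Dimension; Likelihood Ratio Test

## 1 Introduction

Tanaka (2018) bounds the entropy of the functions $x\mapsto F(b\cdot x)$, with $F$ nondecreasing, by counting the rankings that the vectors $b\in\mathbb R^k$ induce on $n$ points. The count contributes a term $2k\log n$. It cannot be improved much, since generic points have of the order of $n^{2k-2}$ rankings [Cover (1967)]. Many of these rankings are nearly identical, however. How many of them matter, and how much does a search over them add to the fit?

We answer in terms of $T_n$, the sum of squares that least squares over this class fits to i.i.d. noise of unit variance. Let $\tau(\gamma)$ be the root $t\ge1$ of
$$t-3t^{1/3}+2=2\gamma,$$
so that $\tau(0)=1$, $\tau(1)=3\sqrt3$ and $\tau(2)=8$. There are three main results, all for fixed $k\ge2$.

1. In a metric that governs the fit, the worst-case entropy of the rankings is $\lceil k/2\rceil\log n+O(\log\log n)$ (Theorem 3.1).
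2. For Gaussian noise and $k\not\equiv1\pmod4$, the supremum of $ET_n$ over designs is asymptotic to $\tau(\lceil k/2\rceil)\log n$. This is $3\sqrt3\log n$ in the plane and $8\log n$ for $k=3,4$. For $k\equiv1\pmod4$ a small gap remains: when $k=5$, for instance, the bounds are $10.53$ and $10.59$ (Theorem 3.5).
3. For Gaussian noise and i.i.d. designs, $T_n/\log n$ tends to $1$ under a normal design and to $3\sqrt3$ under the uniform design on a sphere. It tends to $\tau(\frac{k-1}{k+1})$ under a density bounded away from zero and infinity on a smooth, positively curved convex body. Sub-Gaussian noise gives the same limits up to an explicit threshold, beyond which a different formula holds (Theorem 3.6).

For one known ranking and Gaussian noise, the statistic has the classical chi-bar-squared law, with mean $\sum_{m\le n}1/m$ [Bartholomew (1959), Amelunxen et al. (2014)]. For an unknown index, Balabdaoui, Durot and Jankowski (2019) establish the $n^{1/3}$ rate of least squares. They also remark that a constant link gives the parametric rate up to a logarithm. A union bound over cones, of the kind Bellec (2018) uses for unimodal regression, gives the order $k\log n$. Even with sharp tail estimates, applying it to all rankings yields only the constant $\tau(2k-2)$, which is about four times too large when $k$ is large. We know of no earlier determination of the constants above.

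Several tools are borrowed. The entropy bound combines shallow cuttings [Matoušek (1992)], the Cayley embedding [*e.g.* Karavelas and Tzanaki (2016)], sampling with relative error [Li, Long and Srinivasan (2001)] and compression by support vectors [Vapnik (1998)]. Its closest relative is the shallow packing lemma [Dutta, Ezra and Ghosh (2016)], which concerns a single scale. The probabilistic part uses the cycle representation of concave majorants and the multiscale second moment method of Kistler (2014).

Definitions are collected in Section 2. Section 3 states and proves the theorems, Section 4 applies them to estimation and testing, and Section 5 records what is left open.

## 2 Definitions

Fix $k\ge2$ and put $g=\lceil k/2\rceil$. A design is a set $\mathcal X^n=\{x^1,\dots,x^n\}$ of distinct points of $\mathbb R^k$. The linear index class $\Theta$ consists of the functions $F(b\cdot x)$ with $b\in\mathbb R^k$ and $F:\mathbb R\to\mathbb R$ nondecreasing. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

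**Definition 2.1** If the numbers $b\cdot x^i$ are distinct, let $\rho_b(i)$ be the rank of $b\cdot x^i$, counted from the largest. Let $\mathcal R$ be the set of these rankings. Put $H_m(\rho)=\{i:\rho(i)\le m\}$, $\bar m=\min(m,n-m)$, and
$$d(\rho,\rho')=\max_{0<m<n}\frac{|H_m(\rho)\,\triangle\, H_m(\rho')|}{\bar m}.$$
The *ranking entropy* $\mathcal H(\delta,\mathcal X^n)$ is the logarithm of the least number of sets of $d$-diameter at most $\delta$ that cover $\mathcal R$.

Any $N\ge2$ points have at most $N^{2k}$ rankings, because rankings correspond to the cells of an arrangement of $\binom N2$ hyperplanes.

**Definition 2.2** The errors $\epsilon_1,\dots,\epsilon_n$ are i.i.d., independent of the design, with mean zero, variance one, and
$$\kappa:=\sup_{u\ne0}2u^{-2}\log Ee^{u\epsilon_1}<\infty.$$
Thus $\kappa\ge1$, and Gaussian errors have $\kappa=1$. Define
$$T_n=\max_{\theta\in\Theta}\sum_i\{2\epsilon_i\theta(x^i)-\theta(x^i)^2\}.$$
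For Gaussian errors, $ET_n$ is the *statistical dimension* of $\Theta$ on $\mathcal X^n$.

Since ties can be broken by perturbing $b$, we have $T_n=\max_{\rho\in\mathcal R}T(\rho)$, where
$$T(\rho)^{1/2}=\max\Big\{\sum_i v_{\rho(i)}\epsilon_i:\ v_1\ge\dots\ge v_n,\ \sum_m v_m^2\le1\Big\}.\tag{2.1}$$

**Definition 2.3** Let $\psi(\lambda)=(1-2\lambda)^{-1/2}-1$. For $t\ge1$, let
$$I(t)=\sup_{0\le\lambda<1/2}\{\lambda t-\psi(\lambda)\}=\tfrac12(t-3t^{1/3}+2),$$
so that $\tau$ is the inverse of $I$. For $\gamma\ge0$, let
$$\tau_\kappa(\gamma)=\inf_{0<\lambda<1/(2\kappa)}\frac{\gamma+\psi(\lambda)}{\lambda}.$$

The derivative of the last ratio has the sign of $I(\psi'(\lambda))-\gamma$. Hence
$$\tau_\kappa(\gamma)=t_*+2\kappa\{\gamma-I(t_*)\},\qquad t_*=\min\{\tau(\gamma),(1-1/\kappa)^{-3/2}\}.\tag{2.2}$$
In particular, $\tau_1=\tau$.

**Example 2.4 (One ranking)** The nonincreasing least squares fit to i.i.d. variables $W_1,\dots,W_N$ splits the positions into consecutive blocks and equals the block mean on each. Ties may be resolved by auxiliary randomization so that the unordered collection of block lengths and sums has the following law. The lengths are the cycle lengths of a uniform random permutation of $N$ objects. Given the lengths, the sums are independent, and a block of length $m$ has a sum distributed as $W_1+\dots+W_m$.

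If $N$ is independent of the $W$'s with $\Pr(N=i)=(1-z)z^i$ for $i\geq0$, the numbers of blocks of length $m=1,2,\dots$ are independent Poisson variables with means $z^m/m$. See Spitzer (1956), Shepp and Lloyd (1966), and Theorem 1 and Lemma 6 of Abramson and Pitman (2011).

The *score* of a block is its sum divided by the square root of its length. Thus $T(\rho)$ is the sum of the squared scores.

**Example 2.5 (Circle designs)** Let $N=\lfloor n/(2g)\rfloor\ge3$. Let $\mathcal C_j\subset\mathbb C^j=\mathbb R^{2j}$ consist of the $2N$-th roots of unity in each of the $j$ coordinate planes. Put $U=\{0,\dots,\lfloor N/4\rfloor\}$. For $\mathbf u\in U^j$, let $b(\mathbf u)\in\mathbb C^j$ have coordinates of modulus one and arguments $\pi(u_i+1/4)/N\in[0,\pi/3]$.

The index $b(\mathbf u)\cdot x$ takes the same $2N$ distinct values on every circle. On circle $i$, the $m$ highest points form an arc centered within one step of root number $u_i$. The $m$ lowest form the opposite arc.

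If $k=2g$, take $\mathcal C_g$. If $k=2g-1$, put $j_+=\lceil g/2\rceil$ and $j_-=\lfloor g/2\rfloor$. Embed $\mathbb C^{j_+}$ and $\mathbb C^{j_-}$ in $\mathbb R^k$ as coordinate subspaces sharing only their first real axis $e$, and take $(\mathcal C_{j_+}+3e)\cup(\mathcal C_{j_-}-3e)$. For any $\mathbf u_\pm\in U^{j_\pm}$, there is a $b$ with $b\cdot e=1$ whose projections on the two subspaces are $r_\pm b(\mathbf u_\pm)$, with $r_\pm\in[1,2]$. Its index is at least $1$ on the first part and at most $-1$ on the second.

In both cases, complete the design with fewer than $2g$ points very close to the origin.

## 3 Theorems

**Theorem 3.1** There is a constant $C$, depending only on $k$, such that for $n\ge6k$ and $0<\delta\le1/k$,
$$g\log n-C\ \le\ \sup_{\mathcal X^n}\mathcal H(\delta,\mathcal X^n)\ \le\ g\log n+C\log(\delta^{-1}\log n).$$

(Proof) In Example 2.5 there are $|U|^g\ge cn^g$ choices of labels. For even $k$, different choices give different sets of $g$ highest points. For odd $k$, they differ in the $j_+$ highest or the $j_-$ lowest points. After ties are broken, the resulting rankings are at mutual distance at least $2/g>\delta$. This proves the lower bound.

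For the upper bound, put $L=\lceil C_1\delta^{-2}\log n\rceil$, where $C_1$ is large. Call $s=0,\dots,\lfloor\log_2n\rfloor$ the *levels*, and put $m_s=\min(n,2^{s+1}L)$.

*Step 1: containers.* We use the dual form of the shallow cutting lemma [Matoušek (1992)]. Given $N$ points of $\mathbb R^D$ and $1\le m\le N$, there are at most $C_D(N/m)^{\lfloor D/2\rfloor}$ subsets, each of size at most $C_Dm$, such that every set of at most $m$ points cut off by an open halfspace lies in one of them. General position is not needed, since strict separations survive a small perturbation.

Let $Y=\{(x^i,0)\}_i\cup\{(-x^i,1)\}_i\subset\mathbb R^{k+1}$. For $\rho=\rho_b$, the set
$$E_m(\rho)=\{(x^i,0):\rho(i)\le m\}\cup\{(-x^i,1):\rho(i)>n-m\}$$
has $2m$ points. It is cut off from $Y$ by a halfspace $\{(y,w):b\cdot y>(1-w)u+wu'\}$.

Fix a set $J=\{s_1>\dots>s_r\}$ of at most $k$ levels. Apply the lemma to $Y$, then within each resulting subset, and so on. This produces chains $Y\supset Y_1\supset\dots\supset Y_r$ with $|Y_l|\le Cm_{s_l}$. For every $\rho$, some chain satisfies $E_{m_{s_l}}(\rho)\subset Y_l$ for all $l$. Since $\lfloor(k+1)/2\rfloor=g$ and the size ratios telescope, there are at most $Cn^g$ chains. Write $\widetilde Y_l$ for the set of indices $i$ represented in $Y_l$.

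*Step 2: signatures.* Consider all the sets $\widetilde Y_l$, all $H_m(\rho)$ and their complements, and all $H_m(\rho)\triangle H_m(\rho')$. There are at most $n^C$ of these. Form $S_s$ by keeping each index independently with probability $2^{-s}$. By Bernstein's inequality and a union bound, some realization satisfies
$$\big||A\cap S_s|-2^{-s}|A|\big|\le C\big(\sqrt{2^{-s}|A|\log n}+\log n\big)\tag{3.1}$$
for all these sets $A$ and all levels $s$. Here $C$ does not depend on $C_1$.

The *$s$-signature* of $\rho$ consists of the ordered lists of the first $L$ and the last $L$ elements of $S_s$. If $|S_s|<L$, all of $S_s$ is listed.

Suppose that $\rho$ and $\rho'$ have the same signature at every level, and let $m\le n/2$. If $m\le L$, level zero gives $H_m(\rho)=H_m(\rho')$. Otherwise choose $s$ with $L/4<2^{-s}m\le L/2$. By (3.1), both $H_m(\rho)\cap S_s$ and $H_m(\rho')\cap S_s$ have size $2^{-s}m+O(\sqrt{L\log n})\le L$. They are therefore initial segments of the same list.

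It follows that $A=H_m(\rho)\triangle H_m(\rho')$ has $|A\cap S_s|\le C\sqrt{L\log n}$. Since $2^{-s}|A|\le L$, a second use of (3.1) gives $|A|/m\le C\sqrt{L^{-1}\log n}\le\delta$. Taking complements handles $m>n/2$. Hence $d(\rho,\rho')\le\delta$, and it remains to count the full signatures.

First restrict attention to the levels in $J$. By (3.1), the first and last $L$ elements of $S_{s_l}$ belong to $\widetilde Y_l\cap S_{s_l}$, and this set has at most $CL$ elements. The chain and the rankings of these $r$ small sets determine the signature on $J$. There are therefore at most $Cn^g(CL)^{2k^2}$ signatures on $J$.

*Step 3: at most $k$ levels suffice.* An $s$-signature is equivalent to the comparisons $\rho(i)<\rho(i')$ in which $i,i'\in S_s$ and at least one of them is listed. Associate with a full signature the polyhedron of all $b$ such that $b\cdot(x^i-x^{i'})\ge1$ for each of its comparisons. These polyhedra are nonempty. They are also disjoint, because two different signatures contain a pair of opposite comparisons. Thus the point $z$ of least norm in the polyhedron determines the signature.

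By the Kuhn–Tucker conditions and Carathéodory's theorem, $z$ is a nonnegative combination of at most $k$ active constraint normals. Let $J$ consist of a level for each of these constraints. Then $z$ is also the point of least norm subject only to the constraints from $J$. So $J$ and the signature on $J$ determine $z$. The number of full signatures is consequently at most $(2+\log_2n)^kCn^g(CL)^{2k^2}$. ■

**Theorem 3.2** If a sequence of designs satisfies $\mathcal H(\log^{-2}n,\mathcal X^n)\le(\gamma+o(1))\log n$, then
$$1-o_p(1)\le T_n/\log n\le\tau_\kappa(\gamma)+o_p(1).$$

(Proof) Fix $\lambda<1/(2\kappa)$, and put $a_m=E\exp\{\lambda(\epsilon_1+\dots+\epsilon_m)^2/m\}$. The sub-Gaussian tail bound gives uniform integrability, so $a_m\to1+\psi(\lambda)$ by the central limit theorem.

Let $h_n=Ee^{\lambda T(\rho)}$ for a fixed ranking of $n$ points, with $h_0=1$. By Example 2.4, $h_i$ is the sum of $\prod_m(a_m/m)^{n_m}/n_m!$ over all $(n_m)$ with $\sum_m mn_m=i$. Moreover, the cycle containing a given object has uniformly distributed length. Therefore
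$$h_n=\frac1n\sum_{m=1}^na_mh_{n-m}\le\frac Cn\exp\Big(\sum_{m\le n}\frac{a_m}m\Big)=n^{\psi(\lambda)+o(1)}.\tag{3.2}$$
Since $\psi'(0)=1$, Markov's inequality with small $\lambda$ of either sign gives $T(\rho)/\log n\to1$ in probability. This proves the lower bound.

Choose one ranking from each set of a minimal cover at scale $\log^{-2}n$. For $\lambda>0$, the probability that one of them has $T(\rho)>t\log n$ is at most $n^{\gamma+\psi(\lambda)-\lambda t+o(1)}$. If $t>\tau_\kappa(\gamma)$, this tends to zero for a suitable $\lambda$.

Finally, let $d(\rho,\rho')\le\log^{-2}n$, and put $D_m=\sum_{H_m(\rho)}\epsilon_i-\sum_{H_m(\rho')}\epsilon_i$ and $w_m=\sqrt{\bar m}$. Each $D_m$ is a signed sum of at most $\bar m\log^{-2}n$ errors. With high probability, $|D_m|\le Cw_m/\sqrt{\log n}$ for all such pairs and all $m$, since there are at most $n^{4k+1}$ choices. For $v$ as in (2.1), two summations by parts give
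$$\Big|\sum_i(v_{\rho(i)}-v_{\rho'(i)})\epsilon_i\Big|=\Big|\sum_{m<n}(v_m-v_{m+1})D_m\Big|\le\frac{C}{\sqrt{\log n}}\sum_{m=1}^nv_m(w_m-w_{m-1}).$$
The right side is bounded, because $\sum_m(w_m-w_{m-1})^2\le C\log n$. Hence $T_n^{1/2}$ exceeds the maximum of $T(\rho)^{1/2}$ over the chosen rankings by at most a constant. ■

The matching lower bounds come from rankings whose fit is unusually good at every scale at once. The next lemma treats one range of scales.

**Lemma 3.3** Let $W_1,W_2,\dots$ be i.i.d. copies of $\epsilon_1$ or of $-\epsilon_1$. Fix an integer $\ell\ge1$, and fix $t>1$ and $\iota>I(t)/2$. For an integer $M$, put $c_\ell=M^{-\ell/2}$ and
$$V_\ell=\max\sum_{M^\ell<m\le M^{\ell+1}}(2v_mW_m-v_m^2),$$
where the maximum is over nonincreasing sequences with values in $[c_{\ell+1},c_\ell]$. Then $\Pr\{V_\ell\ge\frac t2\log M\}\ge M^{-\iota}$ for all large $M$.

(Proof) Renumber the positions as $1,\dots,D$, where $D=M^{\ell+1}-M^\ell$. Let $N$ be geometric as in Example 2.4, with $z=1-M^{-\ell-1}\log^2M$. Then $\Pr(N>D)\le\exp(-\frac12\log^2M)$.

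Fix $B>1$. Call a block of the fit to $W_1,\dots,W_N$ *good* if its length lies in $[M^\ell\log M,\ M^{\ell+1}/\log^3M]$ and its score lies in $[1/B,B]$. For large $M$, the mean of every good block lies in $[c_{\ell+1},c_\ell]$. Let $Y$ be the sum of the squared scores of the good blocks.

When $N\le D$, define $v$ by clipping the block means to $[c_{\ell+1},c_\ell]$ and setting $v_m=c_{\ell+1}$ for $m>N$. The good blocks contribute $Y$ to the objective. The other blocks with mean at least $c_{\ell+1}$ contribute nonnegative amounts. The remaining positions form a final interval and contribute at least
$$-1-2c_{\ell+1}\max_{i\le D}|W_i+\dots+W_D|.$$
By the sub-Gaussian tail bound, $V_\ell\ge Y-1-2\log^{2/3}M$ outside an event whose probability is smaller than every power of $1/M$.

The variable $Y$ is compound Poisson, and the sum of $z^m/m$ over the good lengths is $(1+o(1))\log M$. Let $Z$ be standard normal. For every real $\lambda$, the central limit theorem gives
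$$\frac{\log Ee^{\lambda Y}}{\log M}\to\psi_B(\lambda):=E\big[(e^{\lambda Z^2}-1)\mathbb I\{1/B\le Z\le B\}\big].$$
Choose $t<t'<t''$ with $I(t'')/2<\iota$. Since $\psi_B$ is finite and smooth, the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] yields
$$\Pr\{Y>\tfrac{t'}2\log M\}\ge M^{-\psi_B^*(t''/2)-o(1)},$$
where $\psi_B^*$ is the Legendre transform. As $B\to\infty$, the convex functions $\psi_B$ converge to $\psi/2$ locally uniformly on $(-\infty,1/2)$. The maximizer defining $I(t'')$ lies in this interval, so $\psi_B^*(t''/2)\to I(t'')/2$. Take $B$ large. ■

To combine the scales, we use the following scheme. There are $j$ disjoint groups of observations, each a copy of the same index set, and a finite set of labels with a probability measure $\mu$. A label $u$ specifies $q\in\{1,2\}$ disjoint lists of distinct elements of the index set, each of length at least $cn$. Let $A_m(u)$ be the union of the first $m$ entries of these lists. Assume that, for some $\gamma>0$ and all $\log^2n\le m\le n/\log n$:

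(S) $(\mu\otimes\mu)\{(u,u'):A_m(u)\cap A_m(u')\ne\emptyset\}\le C(m/n)^\gamma$.

(E) If $A_m(u)\cap A_m(u')\ne\emptyset$, then $A_m(u')\subset A_{Cm}(u)$.

Attach a fixed sign to each of the $q$ lists. Given $\mathbf u=(u_1,\dots,u_j)$, use label $u_i$ in group $i$. For each list, let $W_m$ be its sign times $j^{-1/2}$ times the sum of the $j$ errors at its $m$-th position. Let $V(\mathbf u)$ be the sum over the $q$ lists of
$$\max\Big\{\sum_{m\le n/\log n}(2v_mW_m-v_m^2):\ v_1\ge v_2\ge\dots\ge0\Big\}.$$

**Lemma 3.4** Assume (S) and (E). Let $t>1$ and $\zeta\ge0$ satisfy $qI(t)/2+\zeta<j\gamma$. Suppose that either (a) the errors are Gaussian and $\zeta=0$, or (b) $j=1$, $q=2$, and the two lists have opposite signs. Then
$$\max_{\mathbf u}V(\mathbf u)\ge(qt/2+2\kappa\zeta-o_p(1))\log n.$$

(Proof) In either case we can choose $\beta$ with $j\beta>qI(t)/2$ and $\beta+\zeta<\gamma$. Fix a large integer $L$ such that $(\gamma-\beta)(1-1/L)>\zeta$. Put $M=\lfloor n^{1/L}\rfloor$ and $L'=L-3j-1$.

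Stage $0$ consists of the positions $m\le M$. For $1\le\ell<L'$, stage $\ell$ consists of the positions $M^\ell<m\le M^{\ell+1}$. We define an event $G_\ell(\mathbf u)$ in terms of the errors of stage $\ell$, using the same rule for every $\mathbf u$. Its probability is denoted by $p_\ell$.

*Step 1: stage zero.* In case (a), put $m_0=0$. In case (b), let $\Lambda^*$ be the Cramér rate function of $\epsilon_1$. Legendre duality gives $2\kappa=\sup_{x\ne0}x^2/\Lambda^*(x)$. Choose $x\neq0$ with $x^2/\Lambda^*(x)\ge2\kappa-1/L$, and put $m_0=\lfloor\zeta\log n/\Lambda^*(x)\rfloor$. Mark the first $m_0$ positions of the list whose sign is that of $x$.

Let $G_0$ require that the marked $W_m$, if any, have mean at least $|x|$, and that on each list the unmarked $W_m$ with $m\le M$ have sum at least $-2\sqrt M$. Cramér's theorem and Chebyshev's inequality give $p_0\ge n^{-\zeta-o(1)}$. Set $v_m=|x|$ at the marked positions and $v_m=M^{-1/2}$ at the others. On $G_0$, stage zero then contributes at least $(2\kappa-1/L)\zeta\log n-C$.

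*Step 2: the other stages.* For $\ell\ge1$, begin with the event that $V_\ell\ge\frac t2\log M$ on all $q$ lists. By Lemma 3.3, its probability is at least $p:=M^{-j\beta}$. We claim that it has a subevent $G_\ell$ with $p_\ell\ge p/2$ and
$$\Pr(G_\ell\mid\text{errors of the groups in }S)\le2p_\ell M^{\beta(|S|+j/L)}\tag{3.3}$$
for every nonempty $S\subset\{1,\dots,j\}$. When $|S|=j$, this is automatic from $p_\ell\ge p/2$. That settles the case $j=1$.

Let $j\ge2$, so that the errors are Gaussian. First shrink the event to an event $A$, still determined by the $W_m$, of probability exactly $p$. For a nonempty proper subset $S$, put $\alpha=|S|/j$, and let $f_S$ be the conditional probability of $A$ given the groups in $S$. This is the Ornstein–Uhlenbeck transform of $\mathbb I_A$ with correlation $\sqrt\alpha$. Hypercontractivity [Nelson (1973)] gives $\|f_S\|_{1+w}\le\|\mathbb I_A\|_{1+\alpha w}$ for $w>0$.

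Take $w=1/(2L)$ and $y_S=p^{1-\alpha-2w}$. Then
$$\Pr(A\cap\{f_S>y_S\})\le y_S^{-w}Ef_S^{1+w}\le y_S^{-w}p^{(1+w)/(1+\alpha w)}\le p^{1+w^2}=o(p).$$
Remove these finitely many events from $A$. What remains has probability at least $p/2$, and its conditional probability given the groups in $S$ is at most $y_S$. This proves (3.3).

*Step 3: the second moment.* Let $G(\mathbf u)=\bigcap_{\ell<L'}G_\ell(\mathbf u)$. Its probability is $p_*=\prod_\ell p_\ell$. For a pair $\mathbf u,\mathbf u'$, let $r_i$ be the largest $r\in\{1,\dots,L'\}$ such that $A_{M^r}(u_i)$ and $A_{M^r}(u_i')$ are disjoint. Put $r_i=0$ if there is none. Call an error in group $i$ *fresh* if it belongs to a stage $\ell<r_i$ of $u_i'$.

If $r_i=L'$, the fresh errors of group $i$ do not enter $G(\mathbf u)$. If $0<r_i<L'$, then by (E) they lie in $A_{M^{r_i+2}}(u_i)\setminus A_{M^{r_i}}(u_i)$, so they enter only stages $r_i$ and $r_i+1$ of $\mathbf u$. Delete these two requirements from $G(\mathbf u)$. For each such $i$, this multiplies its probability by at most $4M^{2j\beta}$.

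Now condition on all errors that are not fresh. The remaining requirements on $\mathbf u$ are then decided, and the events $G_\ell(\mathbf u')$ are conditionally independent. Put $S_\ell=\{i:r_i\le\ell\}$. If $S_\ell$ is empty, $G_\ell(\mathbf u')$ has conditional probability $p_\ell$. Otherwise use (3.3) for $\ell\ge1$ and the bound one for $\ell=0$.

We have $\sum_\ell|S_\ell|=\sum_i(L'-r_i)$, and the terms $j/L$ in (3.3) cost at most $M^{j\beta}$ in total. Since $L'+3j=L-1$,
$$\Pr(G(\mathbf u)\cap G(\mathbf u'))\le p_*^2\prod_{i=1}^j\phi(r_i),$$
where
$$\phi(L')=1,\qquad \phi(r)=CM^{\beta(L-r-1)}\quad(0<r<L'),\qquad \phi(0)=CM^{\beta(L-1)}/p_0.$$

Draw all $2j$ labels independently from $\mu$. The $r_i$ are then independent, and (S) gives $\Pr(r_i=r)\le CM^{-\gamma(L-r-1)}$ for $r<L'$. The choices of $\beta$ and $L$ imply $E\phi(r_i)\le1+o(1)$.

Thus $\Xi=\mu^{\otimes j}\{\mathbf u:G(\mathbf u)\text{ occurs}\}$ satisfies $E\Xi^2\le(1+o(1))(E\Xi)^2$. With high probability, some $G(\mathbf u)$ occurs. The sequences chosen in its stages, followed by zeros, join into a nonincreasing sequence on each list. Hence
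$$V(\mathbf u)\ge(L'-1)\frac{qt}2\log M+(2\kappa-1/L)\zeta\log n-C.$$
Since $L$ can be taken arbitrarily large, the lemma follows. ■

**Theorem 3.5** Let the errors be Gaussian. If $k\not\equiv1\pmod4$, then
$$\sup_{\mathcal X^n}ET_n=(\tau(g)+o(1))\log n.$$
If $k\equiv1\pmod4$, then
$$\frac{\tau(g-1)+\tau(g+1)}2-o(1)\le\frac{\sup_{\mathcal X^n}ET_n}{\log n}\le\tau(g)+o(1).$$

(Proof) By (2.1), $T_n^{1/2}$ is a 1-Lipschitz function of the errors, so its variance is at most one. Along any sequence of designs, $(ET_n)^{1/2}=T_n^{1/2}+O_p(1)$, and bounds in probability suffice. Theorems 3.1 and 3.2, applied to nearly maximizing designs, give the upper bound.

For the lower bounds, use Example 2.5. The groups are the circles, and $\mu$ is uniform on $U$. A label lists the upper half of a circle from the top, with positive sign, and the lower half from the bottom, with negative sign. Suppose that two initial arcs of length $m\le n/\log n$ meet. For large $n$ they are both upper or both lower arcs, and $|u-u'|\le2m$. Thus (S) and (E) hold with $\gamma=1$, whether one list or both are used.

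The $j$ points at position $m$ of a list have the same index value. Give them the fitted value $\pm v_m/\sqrt j$, according to the sign of the list, and give all unused points the value zero. This defines a member of $\Theta$. Those $j$ points contribute exactly $2v_mW_m-v_m^2$ to its objective.

For even $k$, Lemma 3.4(a) with $j=g$ and $q=2$ gives the constant $\tau(g)$. For odd $k$, apply it with $q=1$ to the upper lists of the first part and to the lower lists of the second. The labels of the two parts can be chosen separately, so the constant is $\{\tau(2j_+)+\tau(2j_-)\}/2$. Finally, $2j_\pm=g$ if $k\equiv3\pmod 4$, and $2j_\pm=g\pm1$ if $k\equiv1\pmod4$. ■

**Theorem 3.6** Let $x^1,\dots,x^n$ be i.i.d. with law $P$, and assume one of the following.

(i) $P$ is carried by a convex body $K$ whose boundary is $C^2$ with positive Gaussian curvature. For some $\nu>0$, uniformly over unit vectors $b$, the index $b\cdot x$ has a density comparable to $\Delta^{\nu-1}$ inside the interval $b\cdot K$, where $\Delta$ is the distance to the nearer endpoint. Put $\gamma=(k-1)/(2\nu)$.

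(ii) $P$ is a nondegenerate normal law or the uniform law on a box. Put $\gamma=0$.

Then, for errors as in Definition 2.2, $T_n/\log n\to\tau_\kappa(\gamma)$ in probability.

(Proof) By the relative Vapnik–Chervonenkis inequalities [Vapnik (1998), Li, Long and Srinivasan (2001)], with high probability every halfspace $A$ satisfies
$$\big||\mathcal X^n\cap A|-nP(A)\big|\le C\big(\sqrt{nP(A)\log n}+\log n\big).\tag{3.4}$$
We condition on such a design. Put $R_b(x)=P\{x':b\cdot x'\ge b\cdot x\}$, $\bar R_b=\min(R_b,1-R_b)$ and $\eta=\log^{-3}n$.

*Step 1: reduction to population ranks.* Steps 2 and 3 construct a nonrandom set of at most $n^{\gamma+o(1)}$ nonzero vectors with the following property. For each $b\ne0$, it contains an $a$ such that
$$|R_a(x^i)-R_b(x^i)|\le C\{\eta\bar R_b(x^i)+1/n\}\quad\text{for all }i.\tag{3.5}$$
Almost surely, none of these vectors $a$ produces ties.

Apply (3.4) to both halfspaces whose boundary passes through $x^i$ with normal $b$. This gives $|\rho_b(i)-nR_b(x^i)|\le C\{\eta n\bar R_b(x^i)+\log^4n\}$. Combining it with the same bound for $a$ and with (3.5), we obtain
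$$|\rho_a(i)-\rho_b(i)|\le C\{\eta\,\overline{\rho_b(i)}+\log^4n\}.$$

Let $m_1=\lceil\log^7n\rceil$. If $\bar m\ge m_1$ and $i\in H_m(\rho_a)\triangle H_m(\rho_b)$, the last bound forces $|\rho_b(i)-m|\le C\eta\bar m$. The symmetric difference therefore has at most $C\eta\bar m$ elements. Also, the first and last $m_1$ points of $\rho_b$ lie among the first and last $2m_1$ points of $\rho_a$.

Classify the rankings $\rho_b$ by $a$ and by their order on these $4m_1$ points. Within a class, the sets $H_m$ agree exactly when $\bar m\le m_1$. Each class thus has diameter at most $C\eta\le\log^{-2}n$, and there are at most $n^{\gamma+o(1)}(4m_1)^{2k}$ classes. Theorem 3.2 now gives the upper bound. It also gives the lower bound in case (ii), since $\tau_\kappa(0)=1$.

*Step 2: verification of (3.5) in case (ii).* By affine invariance, take $P$ standard normal or uniform on $[0,1]^k$.

In the normal case, $\max_i|x^i|\le\log n$ with high probability. The logit of the standard normal distribution function has derivative at most $C(1+|u|)$ at $u$. An $\eta\log^{-2}n$-net of the unit sphere therefore satisfies (3.5).

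For the cube, reflect coordinates and rescale so that $b\ge0$ and $\max_lb_l=1$. Obtain $a$ by replacing $b_l$ with zero if $b_l<1/n$, and otherwise rounding it down to an integer power of $1+\eta$. On the cube,
$$(1+\eta)^{-1}b\cdot x-k/n\le a\cdot x\le b\cdot x.$$
The distribution function $Q$ of $b\cdot x$ is 1-Lipschitz, and scaling gives $Q(tu)\le t^kQ(u)$ for $t\ge1$. Hence $|R_a-R_b|\le C\{\eta(1-R_b)+1/n\}$. Reflection through the center of the cube gives the same bound with $R_b$ in place of $1-R_b$.

In both constructions the number of vectors is at most a power of $\log n$.

*Step 3: verification of (3.5) in case (i).* Let $h$ be the support function of $K$. It is $C^2$ away from the origin, and $K$ has a ball, of radius $r>0$ say, as a Minkowski summand [Schneider (2014), Sections 2.5 and 3.2]. For unit $b$ and $x\in K$, put $\xi_b(x)=\{h(b)-b\cdot x\}^{1/2}$. Then
$$|\xi_a(x)-\xi_b(x)|\le C|a-b|,\qquad \xi_a(x)+\xi_b(x)\ge c|a-b|.\tag{3.6}$$
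For the first inequality, $\xi_b(x)^2$ is nonnegative and has a bounded second derivative along great circles, so its square root is Lipschitz. For the second,
$$\xi_a^2+\xi_b^2\ge h(a)+h(b)-h(a+b)\ge r(2-|a+b|)\ge r|a-b|^2/4.$$

Let $Q_b$ be the distribution function of $\xi_b$, so that $R_b=Q_b(\xi_b)$. By assumption, $Q_b(u)$ is comparable to $u^{2\nu}$ on the range of $\xi_b$, and $Q_b'(u)\le Cu^{2\nu-1}$ wherever $Q_b\le3/4$. Thus $\min(Q_b,3/4)^{1/(2\nu)}$ is Lipschitz, uniformly in $b$.

By (3.6), $R_a$ lies between the two values $Q_b(\xi_b\pm2C|a-b|)$. Consequently, if $R_b\le1/2$ and $|a-b|$ is small,
$$|R_a^{1/(2\nu)}-R_b^{1/(2\nu)}|\le C|a-b|.$$
When $|a-b|\le\eta n^{-1/(2\nu)}$, this yields (3.5), as is seen by treating $R_b\ge1/n$ and $R_b<1/n$ separately. For $R_b>1/2$, use $-a$ and $-b$. The sphere has a net of this radius with $n^{\gamma+o(1)}$ points.

*Step 4: the lower bound in case (i).* Take one group. Let the labels be the rankings $\rho_b$, with $\mu$ induced by the uniform law of $b$ on the sphere. The two lists are the first $\lfloor n/2\rfloor$ points from the top and from the bottom, with positive and negative sign respectively.

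For $\log^2n\le m\le n/2$, put $y=(m/n)^{1/(2\nu)}$. By (3.4),
$$\{i:\xi_b(x^i)\le cy\}\subset H_m(\rho_b)\subset\{i:\xi_b(x^i)\le Cy\}.$$
If $A_m(\rho_a)$ meets $A_m(\rho_b)$, the second inequality in (3.6) gives $\min(|a-b|,|a+b|)\le Cy$. This has probability at most $Cy^{k-1}=C(m/n)^\gamma$, which is (S). The first inequality in (3.6) and the displayed inclusions then give (E).

As in the proof of Theorem 3.5, $T_n\ge\max_uV(u)$. Apply Lemma 3.4(b) with $\zeta=\gamma-I(t_*)$ and $1<t<t_*$. Letting $t\uparrow t_*$ and using (2.2) completes the proof. ■

## 4 Applications

### 4.1 Least Squares under a Constant Regression Function

Suppose that $y^i=\theta_0+\sigma\epsilon_i$ with $\theta_0$ constant, and let $\hat\theta_n$ be a least squares estimator over $\Theta$. The fitted vector minus $\theta_0$ is the projection of $\sigma\epsilon$ on the best fitting monotone cone. Hence
$$\frac1n\sum_i(\hat\theta_n(x^i)-\theta_0)^2=\frac{\sigma^2T_n}n,$$
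and the limits in Section 3 are the exact constants of the in-sample loss.

**Example 4.1** Let $K$ be as in Theorem 3.6(i). Its section at a small depth $\Delta$ has area comparable to $\Delta^{(k-1)/2}$. A density bounded away from zero and infinity on $K$ therefore has $\nu=(k+1)/2$. The uniform law on the unit sphere has index density proportional to $(1-u^2)^{(k-3)/2}$, so $\nu=(k-1)/2$. For Gaussian errors, the loss is asymptotic to $\sigma^2n^{-1}\log n$ times the following constants.

| Design | Constant |
|---|---|
| Normal, or uniform on a box | $1$ |
| Uniform on a disk | $\tau(1/3)\approx2.99$ |
| Uniform on a ball in $\mathbb R^3$ | $\tau(1/2)\approx3.60$ |
| Uniform on a sphere, any $k\geq2$ | $3\sqrt3$ |
| Worst case, $k=2$ | $3\sqrt3$ |
| Worst case, $k=3,4$ | $8$ |

To first order, the search over indices adds nothing to the loss on a square, whereas on a disk it nearly triples the loss.

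**Example 4.2** Let the responses be binary with constant success probability $p\in(0,1)$. The fitted values lie in $[0,1]$, so the fit coincides with that of the bounded estimator in Example 4.1 of Tanaka (2018), with $b$ unrestricted. For $p\ne1/2$,
$$\kappa=\frac{1-2p}{2p(1-p)\log\{(1-p)/p\}},$$
and $\kappa=1$ for $p=1/2$ [Buldygin and Moskvichova (2013)].

For the uniform design on a sphere, (2.2) shows that the constant is $3\sqrt3$ exactly when $\kappa\le3/2$. This corresponds to $p$ between about $0.165$ and $0.835$. Outside this range it is the larger number $2\kappa\sqrt{\kappa/(\kappa-1)}$. In the lower bound, the excess comes from stage zero of Lemma 3.4, where $O(\log n)$ extreme observations have an unusual mean.

### 4.2 Testing for No Effect

Let the errors be Gaussian with known variance, and test a constant regression function against $\Theta$. Under the null hypothesis, twice the log likelihood ratio is $T_n-n^{-1}(\sum_i\epsilon_i)^2=T_n-O_p(1)$.

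**Example 4.3** Suppose that the estimated index is treated as known and Bartholomew's critical value is used at a fixed level. By (3.2), that critical value is $(1+o(1))\log n$. Under every design in Theorem 3.6(i), the probability of a false rejection therefore tends to one.

In contrast, the critical value $t\log n$ has size tending to zero uniformly over all designs whenever $t>\tau(\lceil k/2\rceil)$. If $k\not\equiv1\pmod4$ and $t<\tau(\lceil k/2\rceil)$, its size tends to one under the circle designs.

## 5 Conclusions

In a fixed dimension $k\ge2$, the rankings induced by linear indices have worst-case entropy $\lceil k/2\rceil\log n$ to first order. An entropy exponent $\gamma$ limits the fit to sub-Gaussian noise to $(\tau_\kappa(\gamma)+o_p(1))\log n$, and the random designs of Theorem 3.6 attain this bound. For Gaussian errors, the worst-case statistical dimension is determined to first order unless $k\equiv1\pmod4$. Closing the gap in those dimensions and finding the second-order term of $T_n$ remain open.
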